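# The Cost of Learning Factored Rewards on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factored Markov decision process (MDP) with $l$ reward tables of $J$ entries each, the rewards can be learned with regret $\tilde O(l\sqrt{JT})$. This rate is optimal for disjoint scopes, but overlapping scopes might allow much less. We prove a lower bound for every pattern of overlap, for variables of equal size and under two mild nondegeneracy conditions. For scopes of bounded size, it shows that $l\sqrt{JT}$ is optimal on every structure up to logarithms. For large scopes the rate can be improved: we construct a structure with regret $\tilde O(lJ^{1/4+o(1)}\sqrt T)$. For large alphabets, our lower bound shows that no structure improves on the exponent $1/4$.

## 1 Introduction

An agent that controls a large system often knows which variables each reward depends on. Factored MDPs [2] express this knowledge as a graph structure. Osband and Van Roy [1] gave regret bounds in which each of $l$ reward tables of size $J$ contributes $\tilde O(\sqrt{JT})$. They argued for near-optimality by considering independent components.

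Most structures do not split into independent components. One control may enter a thousand tables, or there may be a table for every pair of controls. The bound of [1] ignores these overlaps. We ask how much an algorithm designed for a particular structure can gain from them.

Earlier lower bounds leave a polynomial gap. Those of Tian et al. [3] and Jin et al. [7] are of the order of a single table's contribution. Chen et al. [4], Rosenberg and Mansour [5] and, for semi-bandits, Kveton et al. [6] obtain sharper bounds on structures chosen to be hard. The closest work is that of Jamshidi et al. [8], whose scopes are the neighborhoods of an arbitrary graph. Their bounds match for bounded degree and for certain dense graphs, but can differ by $\sqrt l$ in general.

We show that with $\zeta$ variables of size $K$ per scope, the largest possible gain is roughly
$$\min\{\sqrt K,\ \log l\}^{\zeta/2}.$$
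For the lower bound, we use rewards to force groups of variables to agree, which turns a fixed fraction of any structure into a forest. We then hide the best action by secret sharing down the forest. For the matching example, we estimate averages of maxima without finding the maximizers.

Several tools come from elsewhere. Our merging argument adapts the sampling lemma of Karger, Klein and Tarjan [9]. The threshold $\sqrt K$ is the approximate degree of OR [10]. We use its dual polynomial [11, 12], its interpretation as secret sharing [13, 14], and Gaussian moment matching [15]. Our algorithm combines Chebyshev estimators [16, 17], recursive evaluation of smoothed values [18] and successive elimination [19].

## 2 Problem formulation

We use the episodic setting of [1]. Each episode starts from a state drawn from $\rho$ and lasts $\tau$ steps. The regret at time $T$ is the optimal value minus the value of the policy played, summed over the first $\lceil T/\tau\rceil$ episodes.

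To isolate the cost of learning rewards, we reveal the transitions $P$ and the distribution $\rho$ to the agent. For a graph structure $\mathcal G$, define
$$\mathrm{Reg}^*(\mathcal G,T):=\sup_{P,\rho}\ \inf_{\pi}\ \sup_{R}\ \mathbb E[\mathrm{Regret}(T,\pi,M)],$$
where $M$ has structure $\mathcal G$, transitions $P$ and rewards $R$. A lower bound on this quantity also holds when $P$ is unknown. Logarithms are natural unless marked, and $c$ denotes an absolute constant.

## 3 Factored structures

A state-action pair $x$ is a list of state variables and action variables. The structure $\mathcal G$ specifies reward scopes $Z_1,\dots,Z_l$ and a transition scope for each state variable.

**Definition 1 (Factored rewards).** At time $t$ the agent observes $r_i=R_i(x_t[Z_i],\omega_t)$ for each $i\le l$ and earns their sum. The shocks $\omega_t$ are i.i.d. Each $R_i(x[Z_i],\omega)$ is $\sigma$-sub-Gaussian with mean in $[0,C]$.

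As in [1], the rewards at a single time need not be independent. This matters, since $l$ copies of one scope with independent noise give regret of order only $\sigma\sqrt{lJT}$.

**Definition 2 (Admissible structures).** A structure is *admissible* if:

1. every variable takes $K\ge3$ values and every reward scope has $\zeta$ variables;
2. every reward scope contains an action variable;
3. every state variable belongs to its own transition scope.

We write $J=K^\zeta$. Condition 1 follows the symmetric setting of [1]. Condition 2 excludes rewards that the agent may be unable to affect, and condition 3 allows states to persist. There is no restriction on how scopes overlap or repeat.

## 4 Results

Let $\lambda=\lceil\log_2(16lJ^2)\rceil$ and $\Gamma=\min\{\sqrt K,\lambda\}$.

**Theorem 1 (Lower bound for every structure).** For every admissible $\mathcal G$ and every $T\ge T_0:=\max\{8\tau J,\ (\sigma/C)^2l^4J^3\}$,
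$$\mathrm{Reg}^*(\mathcal G,T)\ \ge\ \frac{\sigma l\sqrt{JT}}{(2\zeta\log K)^{c\zeta}\ \lambda^2\ \Gamma^{(\zeta-1)/2}}.$$

The next theorem shows that the power of $\Gamma$ reflects a real gain.

**Theorem 2 (A structure that attains the gain).** Let $\zeta\ge2$, $4\le q\le K$ and $C=\sigma=\tau=1$. There is an admissible $\mathcal G$ with $\log l\le c\zeta^2\sqrt q\log(\zeta K)$ such that, for all $T\ge2$,
$$\mathrm{Reg}^*(\mathcal G,T)\ \le\ (\zeta K)^c\left(\frac{44\log(\zeta K)}{\sqrt q}\right)^{\zeta/2} l\sqrt{JT}\,\log T .$$

Two corollaries, derived in Appendix B, give cleaner statements.

**Corollary 1 (Bounded scopes).** Fix $\zeta$. Uniformly over admissible structures and $T\ge\max\{T_0,(\tau C/\sigma)^2J\}$,
$$\mathrm{Reg}^*(\mathcal G,T)=\tilde\Theta\big(\sigma l\sqrt{JT}\big).$$

**Corollary 2 (The best possible exponent).** Fix $\zeta\ge2$ and $\vartheta>0$. Let $C=\sigma=\tau=1$ and $T=8l^4J^3$. As $K\to\infty$, the minimum of $\mathrm{Reg}^*(\mathcal G,T)/(l\sqrt T)$ over admissible structures with $\log l\le K^\vartheta$ is $J^{a}$, where
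$$a=\max\left\{\frac{1-\vartheta}{2},\ \frac14\right\}+O\!\left(\frac{1+\vartheta}{\zeta}\right)+o(1).$$

So for large scopes the exponent $1/2$ of [1] can fall to $1/4$, and no further.

## 5 Hiding a maximum

The lower bound needs random tables whose maximum is hard to infer from a sample. Put
$$b=64\zeta,\qquad \gamma=\frac4b=\frac1{16\zeta},\qquad Q=b\lambda^2.$$
The following lemmas are proved in Appendix A. Distances between laws are in total variation.

**Lemma 1 (Matching moments).** For every integer $r\ge1$ there are laws $\mu_0^r,\mu_1^r$ on $\{0,\dots,br^2\}$ with the same first $r$ moments, such that $\mu_0^r(0)\ge1-\gamma$ and $\mu_1^r(0)=0$.

**Lemma 2 (Sharing a bit).** For every $k\ge1$ there are laws $\pi_0,\pi_1$ on $\{0,1\}^k$ with $\pi_0(\mathbf 0)\ge1-\gamma$ and $\pi_1(\mathbf 0)=0$, and with the following property. Any adaptive procedure that reads fewer than $\max\{\sqrt k,k/\lambda\}/(6b)$ coordinates has transcript laws within $2^{-\lambda}$ under $\pi_0$ and $\pi_1$.

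**Lemma 3 (Hiding a bit in a mean).** Given a bit $s$, let $\theta=1-X$ with $X\sim\mu^\lambda_{1-s}$. Then $\theta\in[-Q,1]$. If $s=0$ then $\theta\le0$, and if $s=1$ then $\mathbb P(\theta=1)\ge1-\gamma$. For $n\le(2Q\epsilon)^{-2}$, the laws of $n$ conditionally independent samples from $N(\epsilon\theta,1)$ under $s=0$ and $s=1$ are within $2^{-\lambda}$.

## 6 Algorithm

We now describe the structure and algorithm of Theorem 2. Set
$$\kappa=\zeta K,\qquad d=\lceil10\sqrt q\log\kappa\rceil,\qquad B=600^dJ,\qquad \beta=8\zeta\log(BT).$$
The variables are the nodes of a complete $B$-ary tree with $\zeta$ levels, and all are action variables. The scopes are the $l=B^{\zeta-1}$ paths from the root to a leaf. We call the values of a variable its *arms*.

Let $G$ be the power of two in $[\sqrt K,2\sqrt K)$. Split the $K$ arms into $q$ nonempty groups of size at most $\lceil K/q\rceil$. With $\mathsf T_d$ the Chebyshev polynomial of degree $d$, define
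$$\phi(f)=1-\frac{\mathsf T_d\big(\frac{q+1-2qf}{q-1}\big)}{\mathsf T_d\big(\frac{q+1}{q-1}\big)}=\sum_{i=1}^dc_if^i .$$
This polynomial vanishes at $0$ and is nearly $1$ on $[1/q,1]$. Accuracy parameters below are powers of two.

**Select$(u,\epsilon)$**, run with the ancestors of $u$ held fixed.

1. Initially all arms of $u$ survive.
2. For $\eta=1/2,1/4,\dots,\epsilon$, make exactly $K$ calls to Evaluate$(u,\eta)$, using only surviving arms and using each at least once. Keep one estimate per survivor. Discard arms whose estimate is more than $3\zeta\eta$ below the largest.
3. Return the survivors and the largest estimate $\hat m$ of the last stage. If $\epsilon\ge1$, there are no stages and $\hat m=0$.

**Evaluate$(u,\epsilon)$**, run with $u$ and its ancestors held fixed. If $u$ is a leaf, return its average reward over $\lceil2\beta\kappa^{28}/\epsilon^2\rceil$ rounds. Otherwise run the following for all children $v$ in parallel, and return the average of the $Y_v$.

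1. Run Select$(v,G\epsilon)$. Put $\Delta=4\zeta G\epsilon$ and $y_0=\hat m-\Delta/2$.
2. For $j=1,\dots,d$, draw a uniform group and make $\lceil K/q\rceil$ calls to Evaluate$(v,\epsilon)$. The $i$th call uses the group's $i$th arm if that arm exists and survived. Otherwise it uses any survivor, and its output is ignored.
3. For each $j$, take the largest retained output, or $-\infty$ if there is none. Add an independent uniform variable on $[0,\epsilon]$ and clip to $[y_0,y_0+\Delta]$. Call the result $X_j$.
4. Set
$$Y_v=y_0+\sum_{i=1}^d c_i\binom di^{-1}\sum_{S\subseteq[d],\,|S|=i}\Big(\min_{j\in S}X_j-y_0\Big).$$

The duration of a call depends only on its height and accuracy, so parallel calls stay in step.

The **main algorithm** visits the levels from the root down. At each level, every node runs Select$(\cdot,\epsilon)$ and then commits to a survivor. We choose $\epsilon$ in Section 7.4.

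## 7 Analysis

### 7.1 Forest decomposition

For some $h\in\{1,\dots,\zeta\}$, at least $l/\zeta$ scopes contain exactly $h$ action variables. Color the action variables randomly with $h$ colors, and the state variables with $\zeta-h$ further colors if $h<\zeta$. Each of these scopes gets every color with probability at least $e^{-\zeta}$. Fix a coloring for which this happens on a family $E$ of at least $l/(\zeta e^\zeta)$ scopes. We ignore state variables until Section 7.3.

A *tie* requires two action variables in a common scope to be equal. The connected components of a set of ties are called *classes*. The next lemma is the step that handles arbitrary overlap, and its loss does not depend on $l$ or $K$.

**Lemma 4 (Every structure contains a forest).** There are a set of ties, a rooted forest whose nodes are distinct classes, and at least $(32h^4)^{-(h-1)}|E|$ scopes in $E$ with the following property. The $h$ action variables of each lie in $h$ distinct classes that form a path from a root to a leaf.

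*Proof.* We maintain a family of *live* scopes, initially $E$. Each class met by a live scope has a color, and a live scope's variable of color $j$ lies in a class of color $j$. We process $h-1$ colors, one at a time.

Suppose a step starts with $N$ live scopes, and let $\deg(u)$ count those that meet class $u$ at that moment. Each live scope votes for an unprocessed color at which its class has the least degree. Let $j$ be the most popular color and $E_1$ its voters, so that $|E_1|\ge N/h$.

Visit the color-$j$ classes met by $E_1$ in any fixed order. On reaching $v$, let $k_{j'}(v)\geq 1$ be the number of current classes of another unprocessed color $j'$ that share a scope of $E_1$ with $v$. With probability $1/2$, *keep* $v$. Otherwise choose such a color $j'$ uniformly and tie $v$ to all $k_{j'}(v)$ of these classes. The merged class has color $j'$, and the scopes through $v$ cease to be live.

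Fix $j'$. Give each current class of color $j'$ the largest degree among the color-$j'$ classes from the start of the step that it contains. The sum of these numbers starts at $N$ and stays nonnegative. By the voting rule, every class counted in $k_{j'}(v)$ has number at least $\deg(v)$. Merging them through $v$ therefore lowers the sum by at least $\deg(v)(k_{j'}(v)-1)$. Given the past, this merge has probability at least $1/(2h)$, so
$$\mathbb E\sum_v\deg(v)\big(k_{j'}(v)-1\big)\le2hN .$$

Call $v$ *bad* if some $k_{j'}(v)$ exceeds $8h^3$. The expected total degree of bad classes is at most $2h^2N/(8h^3)=N/(4h)$. The expected number of scopes of $E_1$ through kept classes is at least $N/(2h)$. So in some outcome at least $N/(4h)$ scopes of $E_1$ pass through kept classes that are not bad. Fix this outcome, and let only those scopes remain live.

At the end, order the colors as they were processed, with the unprocessed color last. Each class shares live scopes with at most $8h^3$ classes of the next color, since later merges and deletions cannot increase this count. Let each class choose one of these uniformly as its parent. A live scope becomes a path with probability at least $(8h^3)^{-(h-1)}$. Some choice of parents then gives the stated number of paths, and their union is the forest. ∎

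We also need the forest to be balanced. The *weight* of a node is the number of retained scopes through it. Let $\nu=\lceil\gamma^{-2}\log(J/\gamma)\rceil$. Working upwards, whenever a child carries more than a $1/\nu$ fraction of its parent's current weight, keep one such child and delete the subtrees of its siblings. Each level keeps at least a $1/\nu$ fraction of the weight. The number $W$ of retained scopes thus satisfies
$$W\ge l\,(2\zeta\log K)^{-c\zeta}.\tag{1}$$

Now fuse each node that has a single child with that child. A node covering $j$ original levels has $K^j$ values. After fusing, every child has at most a $1/\nu$ fraction of its parent's weight.

### 7.2 A hard prior on the forest

In the *forest game*, each leaf $v$ has a table $\theta_v:[K]^h\to\mathbb R$. In each round the agent assigns values to all nodes. For every leaf it observes $\epsilon\theta_v(y)+\xi_v$, where $y$ lists the values on the path to $v$ and the $\xi_v$ are independent standard Gaussians. The *score* of an assignment on a tree is the weighted average of $\theta_v(y)$ over that tree's leaves.

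**Lemma 5 (Forests are hard).** For a horizon $T'$, let
$$g=\frac K{12b\Gamma},\qquad \epsilon=\frac1{8Q}\sqrt{\frac{Kg^{h-1}}{T'}} .$$
There is a prior on tables with entries in $[-Q,1]$ under which some assignment always scores $0$ on every tree, and the following holds. For every agent, tree and round $t\le T'$, with probability at least $1/8$ the agent scores at least $1/4$ below the optimum on that tree.

*Proof.* **The prior.** Trees are generated independently, so it suffices to treat one. At each leaf reserve a *safe* value, at which the table is $0$.

A *cell* is a node together with values for it and its ancestors, excluding safe values. A *block* is the set of cells at one node with given values of its proper ancestors. Thus a cell at an internal node has one block below it for each child.

Give every cell a secret bit. At the root, one uniformly chosen cell $a^*$ has secret $1$ and the others have secret $0$. Below a cell with secret $s$, each block independently draws the secrets of its cells from the law $\pi_s$ of Lemma 2. Each leaf cell draws its table entry from its secret as in Lemma 3.

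**Secret 1 gives a high score.** Start at $a^*$ and choose the first cell with secret $1$ in each block reached. At each leaf, switch to the safe value if the chosen entry is not $1$. The expected fraction of weight that switches is at most $\gamma$. By Markov's inequality, the optimum is at least $1/2$ with probability at least $1-2\gamma\ge7/8$.

**Secret 0 gives a low score.** The *value* of a cell is the largest weighted average attainable on the leaves below it. We claim that a secret-$0$ cell with $k$ original levels below it has value above $3\gamma k$ with probability at most $\gamma/J$.

For $k=0$ this follows from Lemma 3. For $k>0$, call a block below the cell *spoiled* if it contains a secret $1$ or a cell of value above $3\gamma(k-1)$. By induction, blocks are spoiled independently, each with probability at most $2\gamma$. Each has relative weight at most $1/\nu$. By Hoeffding's inequality, the spoiled weight exceeds $3\gamma$ with probability at most $e^{-2\gamma^2\nu}\le\gamma/J$. All entries are at most $1$, so the claim follows.

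Hence, with probability at least $15/16$, every assignment that avoids $a^*$ scores at most $3/16$.

**Secrets stay hidden.** View a cell with secret $s$ as an oracle $\mathsf O_s$. A query assigns values to its descendants, and the answer lists the observations at its leaves. We average over the hidden tables. All transcripts have positive density, so the oracle is specified by the law of each answer given its previous transcript and the new query.

Call two oracles *$(N,\delta)$-close* if every adaptive procedure with at most $N$ queries has transcript laws within $\delta$. In that case let $\tilde{\mathsf O}_1$ use the conditional laws of $\mathsf O_0$ for the first $\lfloor N\rfloor$ queries, and those of $\mathsf O_1$ afterwards. Replacing $\mathsf O_1$ by $\tilde{\mathsf O}_1$ changes the law of an interaction of any length by at most $\delta$. After this replacement, a simulator needs a cell's secret only once the cell has been queried more than $N$ times. We then call the cell *open*.

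Let $n_0=(2Q\epsilon)^{-2}=16T'/(Kg^{h-1})$. For a cell with $k$ original levels and $n$ leaves below it, we claim that $\mathsf O_0$ and $\mathsf O_1$ are
$$\big(n_0g^k,\ n(3K)^k2^{-\lambda}\big)\text{-close}.\tag{2}$$
For a leaf cell, with $k=0$ and $n=1$, this is Lemma 3.

For the induction, take a block at a node covering $j$ levels, and suppose its cell oracles are $(N,\delta)$-close with $\delta\ge2^{-\lambda}$. The block has between $K^j/2$ and $K^j$ cells. The threshold in Lemma 2 is therefore at least $K^j/(12b\Gamma^j)\ge g^j$.

Replace $\mathsf O_1$ by $\tilde{\mathsf O}_1$ in every cell of the block that has secret $1$. This costs at most $K^j\delta$ under each parent secret. A procedure with at most $g^jN$ queries opens fewer than $g^j$ cells, so it can be simulated by reading fewer than $g^j$ secrets. By Lemma 2, the two versions of the block are $(g^jN,\,3K^j\delta)$-close. The blocks below a cell are independent given its secret. Switching them one at a time adds their errors, which proves (2).

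**The root.** Suppose the root covers $j$ levels. It has $k_0\ge\max\{2,K^j/2\}$ cells. By (2), replacing the oracle at $a^*$ by $\tilde{\mathsf O}_1$ costs at most $lJ^22^{-\lambda}\le1/16$.

Until $a^*$ opens, the interaction now agrees with one in which all root secrets are $0$. That interaction is independent of $a^*$, and it opens at most $T'/(n_0g^{h-j})\le k_0/8$ root cells. So the agent plays $a^*$ in round $t$ with probability at most $\frac1{16}+\frac18+\frac12$.

The exceptional events have total probability at most $\frac18+\frac1{16}+\frac{11}{16}=\frac78$. Outside them, the shortfall is at least $\frac12-\frac3{16}>\frac14$. ∎

### 7.3 Regret lower bound

We now prove Theorem 1. Let $S=K^{\zeta-h}$ and $T'=\lfloor T/(2S)\rfloor\ge T/(4S)$, and take $\epsilon$ from Lemma 5. Since $T\ge T_0$,
$$\sigma\epsilon Q\le\frac\sigma4\sqrt{J/T}\le\frac C{4l^2J}.\tag{3}$$

**The MDP.** Every state variable keeps its value throughout an episode. The initial distribution draws a uniform *context* $z\in[K]^{\zeta-h}$ and gives all state variables of the $j$th state color the value $z_j$. If $h=\zeta$, the initial state is fixed. Each retained scope can read the whole context.

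Draw independent tables $\theta^z$ from Lemma 5, one collection per context. The shock consists of independent standard Gaussians $\xi_{v,y}$, indexed by leaves $v$ and $y\in[K]^h$. Define
$$r_i=\frac C4+\frac C2\,\mathbb 1\{\text{all ties inside }Z_i\text{ hold}\}+\sigma\big(\epsilon\theta^z_v(y)+\xi_{v,y}\big).$$
Here $v$ is the leaf of scope $i$, and $z,y$ are its state and action values in color order. The last term is omitted for scopes that were not retained. By (3), all means lie in $[0,C]$.

**One context.** Consider $T'$ rounds in a fixed context. Call an action *legal* if it satisfies all ties. Legal actions realize all assignments to the forest, and give exactly the feedback of the forest game. An illegal action has regret at least $C/2-l\sigma\epsilon\ge C/4$. Let $I$ be the expected number of illegal rounds, averaged over the prior.

If $I>T'/(lJ)$, the expected regret is at least $CT'/(4lJ)\ge\sigma\epsilon lT'$, by (3).

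Otherwise, compare with an environment that answers illegal actions as if all tables were zero. Each illegal round contributes at most $l\epsilon^2Q^2/2\le lJ/(128T')$ to the relative entropy of the true environment with respect to this one. By Pinsker's inequality, the joint laws of tables and transcript are within $1/16$.

In the comparison environment, illegal actions reveal nothing. We can regard each as a fixed legal action whose feedback is discarded, so Lemma 5 applies. Its shortfall event therefore has probability at least $1/16$ in the true environment, for each tree and round. The regret of a round is at least $\sigma\epsilon/4$ times the total weight of the trees on which this event occurs. This includes illegal rounds, because $C/4\ge\sigma\epsilon l$.

In both cases, the expected regret is at least $\sigma\epsilon WT'/64$.

**All contexts.** There are at least $8S$ episodes. By Chebyshev's inequality, each context occupies at least $T'$ steps with probability at least $1/2$. Condition on the sequence of contexts, which is independent of the tables. Observations in other contexts can be treated as the agent's private randomness, so the preceding bound applies to the first $T'$ steps in each such context. Regret in all other steps is nonnegative. Hence
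$$\mathrm{Reg}^*(\mathcal G,T)\ge\frac S2\cdot\frac{\sigma\epsilon WT'}{64}\ge\frac{\sigma W\sqrt{JT}}{2^{11}Q\,(12b\Gamma)^{(h-1)/2}} .$$
Substituting (1) and $Q=b\lambda^2$ proves Theorem 1. ∎

### 7.4 Regret upper bound

We return to the notation of Section 6. Note that $\kappa\ge8$ and $20\log\kappa\le d\le\kappa^2$. Put $\alpha=\kappa^{-17}$ and
$$\bar\phi(f)=\frac{\phi(\min\{f,1/q\})}{\phi(1/q)}.$$
The function $\bar\phi$ is nondecreasing, vanishes at $0$, and equals $1$ on $[1/q,1]$. On $[0,1]$ we have
$$|\phi-\bar\phi|\le\alpha,\qquad |\phi^{(i)}|\le(2d^2)^i\ \ (i\ge1),\qquad \sum_i|c_i|\le9^d.\tag{4}$$
The first bound follows from $\mathsf T_d(\frac{q+1}{q-1})\ge\frac12e^{2d/\sqrt q}$. The second is Markov's polynomial inequality $\|p'\|_{[0,1]}\le2d^2\|p\|_{[0,1]}$, applied repeatedly starting from $p=1-\phi$. For the third, all roots of $1-\phi$ are positive. Its absolute coefficients thus sum to $1-\phi(-1)\le\mathsf T_d(13/3)\le9^d$.

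The coefficients are large, and errors shared by the children do not average out. To control them, we show that every call approximates a fixed smoothed value to much better accuracy than $\epsilon$.

For a vector $z$ of arm values, let $f_z(y)$ be the probability that the maximum over a uniform group, plus a uniform variable on $[0,\epsilon]$, exceeds $y$. Define
$$F(z)=\max z+\int_{\max z}^{\max z+\epsilon}\bar\phi(f_z(y))\,dy .$$
Then $\max z\le F(z)\le\max z+\epsilon$, and $F$ depends only on the entries above $\max z-\epsilon$.

Fix a node of height $k$, with leaves at height $0$, together with its arm and those of its ancestors. Let $V$ be the best attainable average mean reward over the leaves below it. It is computed by taking a maximum over each child's arms and averaging over the children. Define $U$ by the same recursion with $F$ in place of the maximum. Then $V\le U\le V+k\epsilon$.

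The *loss* of a call is the sum, over its rounds, of $V$ minus the average mean reward obtained on those leaves. Set
$$D=d\lceil K/q\rceil,\qquad N_k=3\beta\kappa^{28}(2D)^k,\qquad L_k=5k\zeta GN_k .$$

**Lemma 6 (Accuracy and cost of evaluation).** Suppose $\beta\le J$ and $2^{-T}\le\epsilon\le1/2$. A call to Evaluate at height $k$ lasts at most $N_k/\epsilon^2$ rounds. Except with probability $2(BT)^{4k}e^{-\beta}$, its output is within $(k+1)\kappa^{-14}\epsilon$ of $U$ and its loss is at most $L_k/\epsilon$.

*Proof.* For $k=0$ this is the sub-Gaussian tail bound. Let $k\ge1$.

For each child, index $j$ and arm, consider the call that step 2 would make on that arm if it survived and its group were drawn. This *potential call* depends only on the shocks in a fixed time window and on its own random choices. In particular, it is independent of the group draws at this level. There are at most $BK(T+2d)<(BT)^4$ actual and potential subcalls. A union bound lets us assume that all meet the guarantee at height $k-1$.

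**Selection.** A successful call at accuracy $\eta$ is within $\zeta\eta$ of its $V$. Define the *gap* of an arm as the amount by which its $V$ falls short of the best arm's. In Select$(v,\epsilon')$, it follows that:

- every arm with gap at most $\zeta\epsilon'$ survives;
- every final survivor has gap at most $5\zeta\epsilon'$;
- arms played in stage $\eta$ have gap at most $10\zeta\eta$;
- $\hat m$ is within $\zeta\epsilon'$ of the best arm's $V$.

Summing over stages, Select lasts at most $2KN_{k-1}/\epsilon'^2$ rounds. Its loss relative to the best arm is at most
$$2K(L_{k-1}+10\zeta N_{k-1})/\epsilon'.\tag{5}$$

**Cost.** Take $\epsilon'=G\epsilon$. Step 2 adds $D$ calls per child, with loss at most $D(L_{k-1}+5\zeta GN_{k-1})/\epsilon$. Since $2K/G\le D$ and $G\ge2$, the total loss is at most $L_k/\epsilon$. The duration is at most $(2+D)N_{k-1}/\epsilon^2\le N_k/\epsilon^2$.

**Accuracy.** Condition on the results of Select and of all potential calls. The only remaining randomness in the output comes from the group draws and the added uniform variables. So the $X_j$ are independent, both within and across children.

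Fix a child. Let $z$ list the values $U$ of its arms, with discarded arms set to $-\infty$. An arm within $\epsilon$ of the largest $U$ has gap at most $\zeta\epsilon$ and survives. The discarding therefore does not change $F(z)$.

Put $\delta=k\kappa^{-14}\epsilon$. Let $f_j$ be the tail function of $X_j$ before clipping, and let $\bar f$ be the average of the $f_j$. Then
$$f_z(y+\delta)\le f_j(y)\le f_z(y-\delta).\tag{6}$$
By the guarantee on $\hat m$, the clipping window contains $[\max z-\delta,\ \max z+\epsilon+\delta]$. Monotonicity of $\bar\phi$ gives
$$\Big|y_0+\int_{y_0}^{y_0+\Delta}\bar\phi(\bar f(y))\,dy-F(z)\Big|\le\delta.\tag{7}$$

Let $e_i$ denote the average of all products of $i$ distinct coordinates of a vector in $\mathbb R^d$. By independence,
$$\mathbb EY_v=y_0+\int_{y_0}^{y_0+\Delta}\sum_ic_i\,e_i(f_1(y),\dots,f_d(y))\,dy.$$
Expanding the products around $\bar f$ gives
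$$\sum_ic_i\,e_i(f_1,\dots,f_d)=\phi(\bar f)+\sum_{i\ge1}\frac{\phi^{(i)}(\bar f)}{i!}\,e_i(f_1-\bar f,\dots,f_d-\bar f).$$
The term $i=1$ vanishes. Since $f_z$ is $1/\epsilon$-Lipschitz, (6) gives $|f_j-\bar f|\le2\zeta\kappa^{-14}$. By (4), the remaining terms total at most $(4d^2\zeta\kappa^{-14})^2\le\alpha$ in absolute value. Combining this with (4) and (7),
$$|\mathbb EY_v-F(z)|\le\delta+2\alpha\Delta.$$

Finally, $|Y_v-y_0|\le9^d\Delta$. By Hoeffding's inequality, the average over children is within $\alpha\Delta$ of its mean except with probability
$$2\exp\big(-B\alpha^2/(2\cdot81^d)\big)\le2e^{-J}\le2e^{-\beta}.$$
Here we used $\alpha^2/2\ge e^{-2d}$ and $81e^2<600$. Adding this event to the union bound gives the stated failure probability. Since $\Delta\le4\kappa\epsilon$, the total error is at most $\delta+3\alpha\Delta\le(k+1)\kappa^{-14}\epsilon$. ∎

We can now prove Theorem 2. The bound on $\log l$ is immediate, and $\log(lJT)\le\beta\le\kappa^c\log T$. If $\beta>J$, the bound $O(l\sqrt{JT\log(lJT)})$ of [1] is $O(l\beta\sqrt T)$, which suffices. So assume $\beta\le J$.

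Put $H=N_\zeta$. If $T<4H$, the regret is at most $lT\le2l\sqrt{HT}$. Otherwise, let $\epsilon$ be the largest power of two not exceeding $\sqrt{H/T}$.

The main algorithm's runs of Select make at most $2B^\zeta T$ direct calls to Evaluate. By Lemma 6, all succeed with probability at least $1-1/T$. Each committed level then costs at most $5\zeta\epsilon$ per round and per scope, and the loss of each selection is bounded by (5). Stopping at time $T$ can only lower the regret. The expected regret is therefore at most
$$l\left(1+5\zeta^2\epsilon T+\frac{2\zeta K(L_{\zeta-1}+10\zeta N_{\zeta-1})}{\epsilon}\right)\le\kappa^c\,l\sqrt{HT}.$$
The theorem follows from $2D\le44K\log\kappa/\sqrt q$. ∎

## 8 Conclusion

For scopes of bounded size, the reward term of [1] is optimal up to logarithms on every admissible structure. For large scopes and alphabets, overlap can reduce $\sqrt J$ to about $J^{1/4}$, and no further.

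Several questions remain. We have not treated the transition term, or variables of unequal sizes. The factor $(2\zeta\log K)^{c\zeta}$ makes Theorem 1 uninformative for large scopes over small alphabets. Finally, the tree in Theorem 2 is far too large to be practical, and we do not know how much structures of moderate size can gain.

## A Proofs for Section 5

*Proof of Lemma 1.* We follow [11, 12]. On the $r+2$ points $\{0,1\}\cup\{bk^2:1\le k\le r\}$, put $\psi(x)=\prod_{y\ne x}(y-x)^{-1}$, with $y$ ranging over the same points. Up to a common sign these are divided difference weights. So $\sum_x\psi(x)p(x)=0$ for every polynomial $p$ of degree at most $r$. Also $\psi(0)>0>\psi(1)$, and
$$\frac{|\psi(bk^2)|}{\psi(0)}=\frac2{bk^2-1}\cdot\frac{(r!)^2}{(r-k)!\,(r+k)!}\le\frac2{(b-1)k^2}.$$
These ratios sum to at most $4/b=\gamma$. The positive and negative parts of $\psi$ have equal mass. Normalize them to obtain $\mu_0^r$ and $\mu_1^r$ respectively. ∎

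*Proof of Lemma 2.* Let $t=\max\{\sqrt k,k/\lambda\}/(6b)$ and $r=\min\{\lambda,\lfloor\sqrt{k/b}\rfloor\}$. If $r=0$ then $t<1$, so no coordinate is read and the two constant strings suffice.

Otherwise choose a uniform set $A$ of $br^2$ coordinates and draw $X\sim\mu_s^r$. Put $X$ ones uniformly in $A$, and zeros everywhere else. This defines $\pi_s$. Both laws are exchangeable, so we may assume the procedure reads a fixed set of fewer than $t$ coordinates.

Given $A$, the probability of a pattern on at most $r$ of its coordinates is a polynomial in $X$ of degree at most $r$. Its expectation does not depend on $s$. The distance is therefore at most the probability that more than $r$ of the coordinates read lie in $A$.

If $k<b\lambda^2$, then $t\le\sqrt{k/b}$ and this probability is zero. Otherwise $r=\lambda$ and $t=k/(6b\lambda)$, and the probability is at most
$$\binom{b\lambda^2}{\lambda}\Big(\frac tk\Big)^\lambda\le\Big(\frac e6\Big)^\lambda\le2^{-\lambda}.\qquad∎$$

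*Proof of Lemma 3.* The statements about $\theta$ follow from Lemma 1. The sum of the samples divided by $\sqrt n$ is a sufficient statistic. It has the law of $Y_s+\xi$, where $Y_s=\epsilon\sqrt n\,\theta$ and $\xi$ is standard Gaussian. We have $|Y_s|\le1/2$, and $Y_0,Y_1$ have the same first $\lambda$ moments.

Relative to the standard Gaussian, $Y_s+\xi$ has density $\sum_j\mathbb E[Y_s^j]H_j/j!$. The Hermite polynomials $H_j$ are orthogonal with $\mathbb EH_j^2=j!$. By the Cauchy–Schwarz inequality, the distance is at most
$$\frac12\Big(\sum_{j>\lambda}\frac{(2\cdot2^{-j})^2}{j!}\Big)^{1/2}\le2^{-\lambda}.\qquad∎$$

## B Proofs of the corollaries

With known transitions, the analysis of UCRL-Factored in [1] leaves only its reward term:
$$\mathrm{Reg}^*(\mathcal G,T)=O\big(\tau ClJ+\sigma l\sqrt{JT\log(lJT)}\big).$$
The second term dominates once $T\ge(\tau C/\sigma)^2J$. Theorem 1 with $\Gamma\le\lambda$ then gives Corollary 1.

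For Corollary 2, the condition $\log l\le K^\vartheta$ gives $\lambda\le K^{\vartheta+o(1)}$. Theorem 1 yields
$$a\ge\tfrac12-\tfrac12\min\{\vartheta,\tfrac12\}-2\vartheta/\zeta-o(1).$$
Conversely, apply Theorem 2 with $q=\lfloor K^{\min\{2\vartheta,1\}}/\log^3K\rfloor$. For large $K$ this structure has $\log l\le K^\vartheta$ and $\log T\le K^{\vartheta+o(1)}$. Hence
$$a\le\tfrac12-\tfrac12\min\{\vartheta,\tfrac12\}+(c+\vartheta)/\zeta+o(1).\qquad∎$$
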